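# A Short Proof of the Quantum Spectral Clustering Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerenidis and Landman bounded the running time of spectral clustering on a quantum computer with access to the data points. We give a short proof of their theorem, with a smaller bound. The algorithm has two parts. The first obtains the low eigenspace of the normalized Laplacian by projecting onto the column space of one explicit matrix. The second is ordinary $k$-means on a random sample and needs only inner products. We use no singular value estimation, tomography, $q$-means or well-clusterability. The argument also avoids an incorrect probability estimate in the original proof.

## 1 Introduction

Spectral clustering [3] joins nearby data points by edges, maps the points to $\mathbb R^k$ using the $k$ lowest eigenvectors of the graph Laplacian, and applies $k$-means to the images. The main theorem of Kerenidis and Landman [1] states that a quantum algorithm outputs the $k$ centroids in time

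$$
\widetilde O\left(T_S\,\frac{\eta(S)}{\epsilon_{dist}\,\epsilon_B}\,\frac{\mu(\mathcal B)\,\kappa(\widetilde{\mathcal L}^{(k)})}{\epsilon_\lambda}\,T_{qmeans}\right). \tag{1}
$$

Here $T_S$ is the access time to the data matrix $S$, $\mathcal B$ is the normalized incidence matrix, and the rows of $\widetilde{\mathcal L}^{(k)}$ are the embedded points. The last factor is the cost of one iteration of $q$-means [2]. Writing $\eta,\kappa,\mu$ for the parameters of $\widetilde{\mathcal L}^{(k)}$ (see Section 2), it is

$$
T_{qmeans}=\frac{k^2\eta\kappa}{\delta^2}\Big(\mu+\frac{k\eta}{\delta}\Big)+\frac{k^2\eta^{1.5}\kappa\mu}{\delta^2}
\ \text{ in general,}\qquad
T_{qmeans}=\frac{k^3\eta^{2.5}}{\delta^3}\ \text{ for well-clusterable data.} \tag{2}
$$

**Result.** We prove the single bound

$$
\widetilde O\left(T_S\,\frac{\eta(S)}{\epsilon_{dist}\,\epsilon_B\,\epsilon_\lambda}\cdot\frac{k^3\eta^2}{\delta^3}\right), \tag{3}
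$$

which implies both forms of (1).

The original argument cannot simply be abridged. Section 4.3 of the arXiv version of [1] bounds a success probability by taking $\sum_{j\le k}\langle u_j|i\rangle^2$ to be $1$, where the $u_j$ are the eigenvectors. These sums average to $k/n$ over $i$, so amplification needs order $\sqrt{n/k}$ rounds or more. In addition, the states produced there have $n$ coordinates, while $q$-means is charged for only $k$.

Our proof pays $\sqrt n$ for amplification and saves that factor elsewhere. The main observation is that the Laplacian can be read off from a *column space*. Multiplying a matrix on the right by an invertible matrix does not change its column space. This lets us ignore the row normalization of $\mathcal B$ and shrink the large rank-one part created by $\epsilon_B$. For the clustering, we store each centroid as a list of points, so no quantum state has to be read out.

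**Related Work.** We know of no other proof of (1). Apers and de Wolf [7] obtain spectral clustering by sparsification, from adjacency-list access, and Liu et al. [8] block-encode Laplacians of complete weighted graphs.

Several of our ingredients come from earlier work.

- Our encoding of the incidence matrix follows the span programs for connectivity [9, 10].
- Recovering a resolvent from the projector onto the graph of an operator is classical [11].
- Preconditioning by a large known term is the idea of Tong et al. [12].
- Replacing $q$-means by sampling is due to Cornelissen et al. [13] and, for uniform sampling, to Chen et al. [14].
- Centroids supported on samples are standard in kernel $k$-means [15], and Gluch et al. [16] cluster classically through spectral inner products.

Section 2 specifies the task, Section 3 states the tools, and Section 4 contains the whole proof.

## 2 Classical Spectral Clustering

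### 2.1 Notation and Definitions

For a matrix $A$, $\eta(A)$ is the ratio of the largest to the smallest squared row norm, and $\kappa(A)$ is the condition number. The parameter $\mu(A)$ of [1] is an upper bound on the spectral norm, and we need nothing else about it. The precision parameters lie in $(0,1]$, and $\widetilde O$ hides polylogarithmic factors. An error or failure probability is *negligible* if it can be made any inverse polynomial in the parameters at polylogarithmic cost.

The data are the rows $s_1,\dots,s_n$ of $S\in\mathbb R^{n\times d}$, with $n\ge3$ and $\min_i\|s_i\|=1$. Two points are adjacent when their distance is at most a given threshold. The incidence matrix $B$ has a row for each point and a column for each of the $N=\binom n2$ pairs $p<q$. The column of an edge has $+1$ in row $p$ and $-1$ in row $q$. As in [1], zeros are replaced by $\epsilon_B$. One may replace all zeros, or only those outside rows $p$ and $q$; the proof is the same.

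Adjacency is tested using squared distances known to within $\epsilon_{dist}$ (Theorem 3.1). For a pair that close to the threshold the test may give either answer, so we define the entries of $B$ as expected values over the test. This changes the entries of the other pairs only negligibly.

Let $R$ be the diagonal matrix of the row norms $r_i=\|B_i\|$, and put

$$\mathcal B=R^{-1}B,\qquad \mathcal L=\mathcal B\mathcal B^T .$$

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $\mathcal L$, with eigenvalues $\lambda_j=\sigma_j^2$ in increasing order. For $k<n$, let $U=(u_1,\dots,u_k)$. The embedding $\widetilde{\mathcal L}^{(k)}$ is $U$ in Section 2.2 of [1], and $U\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ in Section 4.3 of [1]. We treat both. Its rows, scaled so that the shortest has norm $1$, are denoted $v_1,\dots,v_n$. Thus $\|v_i\|^2\le\eta$.

### 2.2 Partitioning the Graph into $k$ Clusters

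The guarantee of $q$-means is that it carries out *$\delta$-$k$-means* [2]. Starting from $k$ data points as centroids, this procedure repeats two steps.

1. Each $v_i$ receives a label $j$ such that $\|v_i-c_j\|^2\le\min_l\|v_i-c_l\|^2+\delta$.
2. Each $c_j$ is replaced by a point within $\delta/2$ of the mean of the points labelled $j$.

Eigenvectors are not unique and $k$-means is invariant under rotations, so the centroids are reported in some orthonormal basis of the spectral space.

### 2.3 Standing Assumptions

The bound (1) is derived under the following conditions, which we keep.

**The cut-off.** We are given $\nu=\tau^2$ such that

$$\sigma_k\le\tau=O(\sigma_k),\qquad \epsilon_\lambda\le\min(\tau,\ \sigma_{k+1}-\tau). \tag{4}$$

In [1], $\nu$ is chosen to be $O(\lambda_k)$, and estimates of the $\sigma_j$ with error $\epsilon_\lambda$ must select exactly the $k$ lowest. This requires (4). Section 4.5 treats the case without a gap.

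**The conventions of $q$-means** (see [2] and [14, Section 1.1.1]). The scale of the embedding and $\eta$ are known. The clusters have size $\Omega(n/k)$. The description of the current centroids is kept in QRAM, and time is counted per iteration.

## 3 Preliminaries in Quantum Information

### 3.1 Quantum Subroutines for Data Loading

Quantum access to $S$ provides, in time $T_S$, the norms $\|s_i\|$ and the map $|i\rangle|0\rangle\mapsto|i\rangle|s_i\rangle$, where $|s_i\rangle$ has amplitudes $s_i/\|s_i\|$. Put $T_0=T_S\,\eta(S)/\epsilon_{dist}$.

**Theorem 3.1 (Distance estimation [6, 2]).** *A circuit controlled on $|p\rangle|q\rangle$, running in time $\widetilde O(T_0)$, estimates $\|s_p-s_q\|^2$ to within $\epsilon_{dist}$ with negligible failure probability.*

### 3.2 Quantum Subroutines for Linear Algebra

**Definition.** A real matrix $A$ *has cost $T$* if, for a known constant $c$, the matrix $A/c$ is a block of a unitary that runs in time $\widetilde O(T)$, up to negligible error. The block is selected by preparing ancillas in $|0\rangle$ and projecting ancillas onto $|0\rangle$.

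Transposition preserves cost. Costs add when two matrices are multiplied, stacked, or added with known bounded coefficients [4, Section 4].

**Theorem 3.2 (Singular value transformation [4, Section 3]).** *Let $A=\sum_jx_ja_jb_j^T$ be the singular value decomposition of a matrix of cost $T$, and let $0<\Delta\le t\le1$. For each item below there is a function $\phi$ of that form, with $|\phi|\le1$, such that $\phi(A)=\sum_j\phi(x_j)a_jb_j^T$ has cost $T/\Delta$.*

- *(a) Step: $\phi(x)=0$ for $x\le t-\Delta$, and $\phi(x)=1$ for $x\ge t$.*
- *(b) Amplification: $\phi(x)=x/(2\Delta)$ for $x\le\Delta$.*
- *(c) Inversion: $\phi(x)=\Delta/(2x)$ for $x\ge\Delta$.*

Item (a) uses the average of two shifted copies of the sign polynomial of [4]. The transformations are robust to errors in $A$ [4, Section 3.3]. We nest them only to constant depth, so negligible errors stay negligible and are omitted from now on.

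**Theorem 3.3 (Amplitude estimation [5], applied to a Hadamard test).** *A $1\times1$ matrix of cost $T$ can be estimated to within $\xi\in(0,1]$ in time $\widetilde O(T/\xi)$, with negligible failure probability.*

## 4 Quantum Algorithm for Spectral Clustering

We state three steps and the main theorem, then prove them in order.

Let $e\in\mathbb R^n$ and $f\in\mathbb R^N$ be the uniform unit vectors, and let $\beta=\epsilon_B\sqrt N$. Each row of $B$ has at least $\binom{n-1}2\ge N/3$ entries equal to $\epsilon_B$, so $r=\beta/2$ is a lower bound on every $r_i$. Define

$$
D:|i\rangle\mapsto|i\rangle\otimes B_i,\qquad
P=(I+\beta ee^T)^{-1},\qquad
M=\frac1{\sqrt n}\begin{pmatrix}\tau D\\ B^T\end{pmatrix}P,\qquad
\omega=\frac{\tau r}{\sqrt n}.
$$

Note that $D^TD=R^2$.

**Theorem 4.1 (Incidence matrix).** *We have $\omega=O(1)$. The matrices $\tau D/\sqrt n$ and $M$ have cost $T_0$, and their $n$ singular values are all at least $\omega/(4+\omega)$.*

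Let $\Pi=UU^T$. Set $K=\Pi$ for the first embedding of Section 2.1 and $K=\mathcal L\Pi/\nu$ for the second. In both cases $K|i\rangle=\rho\,Uv_i$, where $\rho$ is the known scale.

**Theorem 4.2 (Projected Laplacian).** *The matrix $K$ has cost $T_0\sqrt n/(r\epsilon_\lambda)$.*

For a list $J$ of indices, let $c_J$ be the average of the corresponding $v_i$. Put $T_1=T_0\,n/(r\epsilon_\lambda)$.

**Theorem 4.3 (Inner products).** *For stored lists $J,J'$ and $\xi\in(0,1]$, one can estimate $\langle c_J,c_{J'}\rangle$ to within $\xi$ in time $\widetilde O(T_1\eta/\xi)$.*

**Theorem 4.4 (Quantum Spectral Clustering).** *In the setting of Section 2, given quantum access to $S$ in time $T_S$, a quantum algorithm carries out $\delta$-$k$-means on $v_1,\dots,v_n$ and outputs the $k$ centroids, with high probability, in time (3) per iteration. In particular, (1) holds for both values of $T_{qmeans}$ in (2).*

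### 4.1 The Incidence Matrix

Subtract $\epsilon_B$ from every entry of $B$ and call the result $E$, so that

$$B^T=E^T+\beta\sqrt n\,fe^T,\qquad B_i=E_i+\beta f.$$

The entries of $E$ lie in $[-2,2]$, and column $\{p,q\}$ vanishes outside rows $p$ and $q$. Hence, for every $y$,

$$\|E_i\|\le2\sqrt n,\qquad \|E^Ty\|^2\le2\sum_iy_i^2\|E_i\|^2. \tag{5}$$

*Size of $\tau$.* Since $\beta\le2r_i$, we have $\|E_i\|/r_i\le3$ and $\beta\|E_i\|/r_i\le4\sqrt n$. The matrix $\mathcal B-R^{-1}E$ has rank at most one, so (5) gives

$$\sigma_{n-1}\le\|R^{-1}E\|\le\sqrt2\,\max_i\|E_i\|/r_i .$$

As $\tau=O(\sigma_k)$ and $k<n$, it follows that

$$\tau=O(1),\qquad \tau\beta=O(\sqrt n). \tag{6}$$

Together with $r\le2\sqrt n+\beta$, this gives $\omega=O(1)$.

*Cost.* Given $|i\rangle$, prepare a uniform superposition over $j\in[n]$ and discard the branch $j=i$. Run the adjacency test on $\{i,j\}$, rotate an ancilla by half the resulting entry of $E$, and reverse the test. The amplitude that returns to $|0\rangle$ is the expected value of that half entry. Thus

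$$|i\rangle\mapsto\frac1{2\sqrt n}\sum_{j\ne i}E_{i,\{i,j\}}\,|i,j\rangle$$

has cost $T_0$. Relabelling $(i,j)$ as $(i,\{i,j\})$ gives $(D-\beta I\otimes f)/(2\sqrt n)$. Relabelling it as $(\{i,j\},[i<j])$ and projecting the last bit onto $|+\rangle$ gives $E^T/\sqrt{8n}$.

The vectors $e,f$ and the matrix $P=I-\frac\beta{1+\beta}ee^T$ have cost $1$. By (6), $\tau D/\sqrt n$ therefore has cost $T_0$. So does $M$, because

$$\frac{B^TP}{\sqrt n}=\frac{E^T}{\sqrt n}P+\frac\beta{1+\beta}fe^T .$$

*Singular values.* Those of $\tau D/\sqrt n$ are $\tau r_i/\sqrt n\ge\omega$. For $M$, take any $x$ and put $y=Px$. Then $\|Mx\|$ is at least both $\omega\|y\|$ and $\|B^Ty\|/\sqrt n$. Using $x=y+\beta(e^Ty)e$ and (5),

$$
\|x\|\le\|y\|+\frac{\|B^Ty-E^Ty\|}{\sqrt n}
\le4\|y\|+\frac{\|B^Ty\|}{\sqrt n}
\le\Big(\frac4\omega+1\Big)\|Mx\| .
$$

This proves Theorem 4.1. ∎

### 4.2 The Projected Normalized Laplacian

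Apply Theorem 3.2(a), with $t=\Delta=\omega/(4+\omega)$, to the two matrices of Theorem 4.1. All their singular values become $1$. At cost $T_0/\omega$ we obtain the isometry $Q=DR^{-1}$, and an isometry $W$ onto the column space of $M$.

Since $P$ and $R$ are invertible, $M$ has the same column space as

$$Y=\begin{pmatrix}\tau D\\B^T\end{pmatrix}R^{-1}=\begin{pmatrix}\tau Q\\ \mathcal B^T\end{pmatrix}.$$

Hence $WW^T=Y(Y^TY)^{-1}Y^T$, where $Y^TY=\nu I+\mathcal L$. It follows that

$$H:=\begin{pmatrix}Q^T&0\end{pmatrix}WW^T\begin{pmatrix}Q\\0\end{pmatrix}=(I+\mathcal L/\nu)^{-1},$$

and this matrix has cost $T_0/\omega$.

Let $\theta=\epsilon_\lambda/\tau\le1$. By (4), the eigenvalue of $H$ on $u_j$ is at least $1/2$ for $j\le k$. For $j>k$ it is at most

$$\frac1{1+(1+\theta)^2}\le\frac1{2+2\theta}\le\frac12-\frac\theta4 .$$

Theorem 3.2(a), with $t=1/2$ and $\Delta=\theta/4$, therefore turns $H$ into $\Pi$ at cost

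$$\frac{T_0}{\omega\theta}=\frac{T_0\sqrt n}{r\epsilon_\lambda}.$$

For the second embedding, take $\phi$ from Theorem 3.2(c) with $\Delta=1/4$. Then $\mathcal L\Pi/\nu=(8\phi(H)-I)\Pi$, which has the same cost. This proves Theorem 4.2. ∎

### 4.3 Inner Products in the Spectral Space

By (4), $\Omega(1)\le\|K\|\le1$. The largest column norm of $K$, which is $\Delta=\rho\sqrt\eta$, therefore lies between $\Omega(1/\sqrt n)$ and $1$.

For a list $J=(i_1,\dots,i_m)$, the column vector $w=\frac1m\sum_a|i_a\rangle$ has cost $1$: prepare a uniform superposition over $a$, look up $i_a$, and undo the preparation. The vector $Kw=\rho\,Uc_J$ has norm at most $\Delta$. Theorem 3.2(b) turns it into $Uc_J/(2\sqrt\eta)$ and multiplies the cost by $O(\sqrt n)$, which gives cost $T_1$.

The inner product of two such vectors is $\langle c_J,c_{J'}\rangle/(4\eta)$. Estimating it to within $\xi/(4\eta)$ by Theorem 3.3 proves Theorem 4.3. ∎

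### 4.4 Clustering in the Spectral Space

Every centroid is stored as a list, initially of length one. Apart from calls to Theorem 4.3, the algorithm is classical.

*Labels.* To label $i$, expand each $\|v_i-c_j\|^2$ into three inner products, estimate each to within $\delta/8$, and choose the $j$ with the smallest result. Each squared distance has error at most $\delta/2$, so the label is admissible. The time is $\widetilde O(T_1k\eta/\delta)$.

Imagine running this procedure once for every $i$. With high probability it gives an admissible partition $\mathcal C_1,\dots,\mathcal C_k$. The algorithm computes a label only when it is first needed in the iteration, and remembers it.

*Updates.* Draw uniform indices until every label has appeared $m$ times. Since $|\mathcal C_j|=\Omega(n/k)$, this takes $\widetilde O(km)$ draws with high probability. The first $m$ indices labelled $j$ form the new list for $c_j$.

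These indices are independent and uniform in $\mathcal C_j$. The expected distance from $c_j$ to the mean of $\mathcal C_j$ is therefore at most $\sqrt{\eta/m}$, and changing one index moves $c_j$ by at most $2\sqrt\eta/m$. By McDiarmid's inequality [17], the distance exceeds $\sqrt{\eta/m}+z$ with probability at most $\exp(-mz^2/(2\eta))$. Taking $m=\widetilde O(\eta/\delta^2)$ puts every $c_j$ within $\delta/4$ of its cluster mean with high probability. An iteration takes time $\widetilde O(T_1k^2\eta^2/\delta^3)$.

*Output.* The lists already specify the centroids without reference to a basis. To get coordinates, let $Z$ be the $k\times k$ matrix with rows $c_j$, and let $G=ZZ^T$. Estimate $G$ by a symmetric matrix, with error at most $\delta^2/(32k)$ in each entry, and add $\delta^2I/32$. The result $G'$ satisfies

$$G\preceq G'\preceq G+\tfrac{\delta^2}{16}I\preceq\big(G^{1/2}+\tfrac\delta4I\big)^2 .$$

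The square root is operator monotone, so $\|G'^{1/2}-G^{1/2}\|\le\delta/4$. By the polar decomposition, $G^{1/2}=ZO$ for an orthogonal matrix $O$.

Output the rows of $G'^{1/2}$. In the basis given by $O$, each is within $\delta/2$ of its cluster mean. This step takes time $\widetilde O(T_1k^3\eta/\delta^2)$, including the classical square root.

### 4.5 Running Time

Both times in Section 4.4 are $\widetilde O(T_1k^3\eta^2/\delta^3)$. Since $r=\Theta(\epsilon_Bn)$, we have $T_1=O(T_0/(\epsilon_B\epsilon_\lambda))$, which gives (3).

The rows of $\mathcal B$ are unit vectors, so $\mu(\mathcal B)\ge1$. Also $\kappa\ge1$ and $\eta\ge1$, so both expressions in (2) are at least $k^3\eta^2/\delta^3$. Thus (3) implies (1), and Theorem 4.4 is proved. ∎

The same proof covers three variants.

1. **Precision on eigenvalues.** Suppose that $\epsilon_\lambda$ refers to the $\lambda_j$, so that $\epsilon_\lambda\le\min(\nu,\lambda_{k+1}-\nu)$. Then (4) holds with $\epsilon_\lambda/(3\tau)$ in place of $\epsilon_\lambda$. This is $\Omega(\epsilon_\lambda)$ by (6).
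2. **No gap.** If some $\sigma_j$ with $j>k$ lie below $\tau+\epsilon_\lambda$, the step function retains their eigenvectors with weights of modulus at most $1$. The proof does not use the rank of $K$, so the bound holds for the resulting embedding, with its own $\eta$.
3. **The unmodified Laplacian.** We may take $\epsilon_B=0$, with any known lower bound $r>0$ on the row norms, such as the square root of the minimum degree. The factor $1/\epsilon_B$ in (3) then becomes $n/r$.

## 5 Conclusions

Quantum spectral clustering reduces to one projector identity, amplitude estimation and uniform sampling. This proves the theorem of [1] without the factors $\mu(\mathcal B)$ and $\kappa(\widetilde{\mathcal L}^{(k)})$, and with the same bound for general and well-clusterable data. The running time still depends polynomially on $n$, since (4) and (6) force $1/(\epsilon_B\epsilon_\lambda)=\Omega(\sqrt n)$.
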